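# Minimax Rates for Surrogate Dimension Reduction with Heavy-Tailed Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately the central subspace can be estimated when $p$ predictors satisfy the linearity condition and carry independent additive errors that need not have a variance. We assume that unit projections of the predictors and of the errors have bounded moments of orders $q>2$ and $\alpha\in(0,2]$, respectively. The link is unrestricted, the structural dimension is fixed, and the predictor covariance and the cumulative slicing signal are nondegenerate. With $n\ge p$ primary and $m\ge p$ validation observations, the minimax error has order $(p/n)^{(q-1)/(2q-\alpha)}+(p/m)^{1/2}$. Pairs of replicates give the same rate if $\alpha\ge1$. If $\alpha<1$, their dependence on $m$ is slower, and we find it for fixed $p$. For normal predictors, both exponents equal $1/2$ for every $\alpha$. Finally, under the coordinatewise fourth moment conditions of Zhang, Zhu, and Zhu (2014), the order $p/\sqrt m$, which they obtain up to a logarithm, is a minimax lower bound when $p\le\sqrt m$.

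**Key words and phrases:** Central subspace, characteristic function, diverging dimension, linearity condition, measurement error, minimax lower bound.

## 1. Introduction

The usual corrections for measurement error in dimension reduction work through covariance matrices. They do not require normal predictors or normal errors, but they do require the errors to have several moments. It is natural to ask how far this requirement, and the resulting rates, can be improved.

Let $Y$ be a real response and $X$ a $p$-dimensional predictor with mean zero and covariance matrix $\Sigma$. In place of $X$ one observes

$$W=X+\delta,\qquad \delta\perp\!\!\!\perp(X,Y). \tag{1.1}$$

The target is the central subspace (CS) $\mathcal S$ of Cook (1998). This is the smallest column space of a matrix $B$ for which $Y\perp\!\!\!\perp X\mid B^\tau X$, where $\tau$ denotes transposition. The primary sample consists of $n$ independent copies of $(W,Y)$. There is also an independent auxiliary sample of size $m$, of one of two kinds. *Validation data* are copies of $(X,W)$. *Replication data* are copies of $(W_1,W_2)=(X+\delta_1,X+\delta_2)$, where $\delta_1,\delta_2$ are copies of $\delta$, independent of each other and of $X$.

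Carroll and Li (1992) applied inverse regression to the surrogate $LW$, with $L=\mathrm{cov}(X,W)\{\mathrm{cov}(W)\}^{-1}$. Li and Yin (2007) proved that this surrogate has the same CS as $X$ when predictors and errors are normal. Zhang, Zhu, and Zhu (2014) assumed the linearity condition instead of normality, and adapted the cumulative slicing method of Zhu, Zhu, and Feng (2010). With bounded fourth moments for all coordinates of $X$ and $\delta$, and $m<n$, their bound on the error of the kernel matrix is $o(p\log m/\sqrt m)$. Nghiem et al. (2024) gave likelihood methods for normal errors with known covariance.

Without measurement error, the optimal rate for normal predictors is $(p/n)^{1/2}$ (Lin et al. (2021)). Errors without moments were treated by Nghiem, Byrd, and Potgieter (2020), for a linear model of fixed dimension with symmetric errors. We know of no rate for the CS when the errors have infinite variance, in which case $L$ is undefined.

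We show that the optimal dependence on the primary sample is $(p/n)^{(q-1)/(2q-\alpha)}$ when projections of $X$ have $q>2$ moments and those of $\delta$ have $\alpha\le2$ moments. Two error moments therefore suffice for the error-free rate. With fewer, no estimator attains that rate, however large the auxiliary sample. The loss disappears for normal predictors. Thus one may give up normal predictors or finite error variance at no cost in rate, but not both.

The auxiliary sample is less demanding. The rate $(p/m)^{1/2}$ needs one error moment with replicates, and an arbitrarily small positive moment with validation data.

Several tools are borrowed. Removing errors through the joint characteristic function of replicates goes back to Kotlarski (1967). Minimizing a convex criterion under the linearity condition is due to Li and Duan (1989). Our numerical gradient is of the type used by Polyak and Tsybakov (1990) and Bach and Perchet (2016). Hiding a response in the fine structure of a covariate follows Ritov and Bickel (1990) and Shah and Peters (2020). Moving an independent component between predictor and error is an idea of Reiersøl (1950).

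Section 2 presents the estimator and the main bounds, and Section 3 constructs the least favorable examples. Section 4 treats normal predictors and coordinatewise moment conditions. Section 5 lists what remains open. Proofs are in the Appendix.

## 2. Methodology and Minimax Properties

Fix $q>2$, $\alpha\in(0,2]$, an integer $K\ge1$, and $A\ge1$. Put

$$\Lambda(y)=\mathrm{cov}(\mathbf 1\{Y\le y\},X),\qquad V=E\{\Lambda(Y)\Lambda^\tau(Y)\}.$$

We consider all laws satisfying (1.1) and the following conditions.

(C1) The CS exists and has dimension $K$. For a basis $B$ of it, $E(X\mid B^\tau X)=\Sigma B(B^\tau\Sigma B)^{-1}B^\tau X$.

(C2) $u^\tau\Sigma u\ge1/A$ and $E|u^\tau X|^q\le A$ for all unit vectors $u$.

(C3) $E|u^\tau\delta|^\alpha\le A$ for all unit vectors $u$.

(C4) The $K$th largest eigenvalue of $V$ is at least $1/A$.

The errors may be asymmetric and may have dependent coordinates. Constants $c$ and $C$ depend only on $(q,\alpha,K,A)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$.

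### 2.1. Rationale of the method

Let $\varphi$ be the characteristic function of $X$. Near the origin, define

$$H_y(t)=\mathrm{Im}\,\frac{E(\mathbf 1\{Y\le y\}e^{it^\tau W})}{E(e^{it^\tau W})},\qquad \kappa(s)=-\log|\varphi(s)|,\qquad G=\nabla\kappa .$$

The error cancels from the ratio, so $W$ may be replaced by $X$ in $H_y$. Hence $\nabla H_y(0)=\Lambda(y)$, even if $W$ has no mean. The next result shows that inverting $G$ can take the place of inverting $\Sigma$.

**Proposition 1.** *Under* (C1)–(C4), *the range of $V$ is $\mathcal V=\Sigma\mathcal S$. Let $\mathcal B$ be the closed ball of radius $r$ about the origin, where $r>0$ is a sufficiently small constant. For $v\in\mathcal V$ with $\|v\|\le r/(4A)$, the equation $G(s)=v$ has a unique solution in $\mathcal B$. This solution lies in $\mathcal S$ and satisfies $\|s\|\le2A\|v\|$.*

Both steps involve derivatives of characteristic functions. Empirical derivatives are too noisy under heavy-tailed errors, so we use finite differences.

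Let $d=\lceil q\rceil-2$, and let $c_0,\dots,c_d$ solve $\sum_jc_j2^{jl}=\mathbf 1\{l=0\}$ for $l=0,\dots,d$. With $z$ uniform on the unit sphere of $\mathbb R^p$, set

$$\mathcal D_hf=\sum_{j=0}^dc_j\,\frac{p}{2^jh}\,E_z\{z\,f(2^jhz)\}. \tag{2.1}$$

### 2.2. Estimation procedure

The procedure uses a small constant $\rho>0$ and a large constant $C_0$. It is defined when $p/n$ and $p/m$ are below a small constant. Otherwise it returns any $K$-dimensional subspace.

#### 2.2.1. The primary sample

Let $\widehat H_y$ be the empirical version of $H_y$ from the first half of the sample. Set it to zero wherever its denominator has modulus below $1/2$. Put

$$\widehat\Lambda(y)=\mathcal D_h\widehat H_y,\qquad h=(p/n)^{1/(2q-\alpha)}.$$

Let $\widehat V$ be the average of $\widehat\Lambda(Y_i)\widehat\Lambda^\tau(Y_i)$ over the second half. Denote its leading orthonormal eigenvectors by $\widehat v_1,\dots,\widehat v_K$.

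#### 2.2.2. The auxiliary sample

For replication data put $\alpha'=\min(2\alpha,2)$. For validation data take $W_1=W_2=X$ and $\alpha'=2$. Let $\psi(t_1,t_2)=E\exp(it_1^\tau W_1+it_2^\tau W_2)$. For $s,t_1,t_2\in\mathcal B$, define

$$D=\psi(s+t_1,0)\,\psi(s,t_2),\qquad N=\psi(s+t_1,t_2)\,\psi(s,0)-D.$$

The error factors cancel from $1+N/D$, and so

$$\Delta(s;t_1,t_2)\overset{\rm def}=-\log|1+N/D|=\kappa(s+t_1+t_2)-\kappa(s+t_1)-\kappa(s+t_2)+\kappa(s).$$

Let $\widehat\Delta$ be the empirical version from a batch of $m'$ observations. Set it to zero unless $|\widehat D|\ge1/2$ and $|\widehat N|\le1/4$.

The function $f_s(t)=\Delta(0;s,t)$ has gradient $G(s)$ at $t=0$. It also satisfies

$$f_s(t)=\tfrac12\{f_s(2t)-\Delta(s;t,t)+\Delta(0;t,t)\}. \tag{2.2}$$

Put $\widehat f_s(t)=\widehat\Delta(0;s,t)$ when $\|t\|=r$. Extend $\widehat f_s$ to the spheres of radii $r_l=2^{-l}r$ by the empirical version of (2.2). The advantage of this recursion is that an outlying error has little effect on $\widehat\Delta(s;t,t)$ unless the other replicate is also outlying. Finally, let $\widehat G(s)=\mathcal D_h\widehat f_s$, where $h$ is the largest $r_l$ not exceeding $(p/m')^{1/(2q-\alpha')}$.

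To solve the equation of Proposition 1, let $\chi=1-1/(4A^2)$. Form disjoint batches of sizes $m_j=\lfloor(1-\chi)\chi^jm\rfloor$ for $0\le j\le j_0$, where $j_0$ is the last index with $m_j\ge C_0p$. For each $k\le K$, start at $s=0$ and update

$$s\leftarrow\Pi_{\mathcal B}\big[s-\{\widehat G_j(s)-\rho\widehat v_k\}/(2A)\big],\qquad j=j_0,\dots,0. \tag{2.3}$$

Here $\widehat G_j$ uses batch $j$, and $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$. Call the result $\widehat s_k$. The estimator is $\widehat{\mathcal S}=\mathrm{span}(\widehat s_1,\dots,\widehat s_K)$.

### 2.3. Minimax results

Define

$$\nu(a)=\frac{q-1}{2q-\min(a,2)},$$

which equals $1/2$ if $a\ge2$ and is smaller otherwise.

**Theorem 1.** *Uniformly over* (C1)–(C4),

$$E\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|\le C\big\{(p/n)^{\nu(\alpha)}+(p/m)^{\nu(\alpha')}\big\}.$$

Let $\mathcal R$ be the infimum, over all estimators, of the supremum of this risk over (C1)–(C4).

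**Theorem 2.** *There is a constant $A_0=A_0(q,K)$ such that the following hold for $A\ge A_0$, $p>K$, and all $m,n\ge1$.*

(i) *With either kind of auxiliary data, $\mathcal R\ge c\min\{1,(p/n)^{\nu(\alpha)}\}$. This remains true if the law of $\delta$ is known.*

(ii) *With either kind of auxiliary data, $\mathcal R\ge c\min\{1,(p/m)^{1/2}\}$.*

(iii) *With replication data and $\alpha<1$, $\mathcal R\ge c\,m^{-\nu(2\alpha)}$.*

**Corollary 1.** *Let $A\ge A_0$ and $K<p\le\min(m,n)$. For validation data with any $\alpha$, and for replication data with $\alpha\ge1$,*

$$\mathcal R\asymp(p/n)^{(q-1)/(2q-\alpha)}+(p/m)^{1/2}.$$

*For replication data with $\alpha<1$ and fixed $p$,*

$$\mathcal R\asymp n^{-(q-1)/(2q-\alpha)}+m^{-(q-1)/(2q-2\alpha)}.$$

For example, four predictor moments and one error moment give the rate $(p/n)^{3/7}+(p/m)^{1/2}$. For every $\alpha>0$ and both kinds of data, uniformly consistent estimation is possible if and only if $p=o\{\min(m,n)\}$.

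By comparison, a mean vector with $\alpha\in(1,2)$ moments can be estimated only at the rate $(p/n)^{(\alpha-1)/\alpha}$ (Cherapanamjeri et al. (2022)). Our exponent stays above $1/4$ for all $\alpha$, because the heavy-tailed component is independent of $(X,Y)$.

## 3. Least Favorable Examples

The examples have $K=1$ and $Y\in\{-1,1\}$. The following lemma allows us to impose only a moment restriction in them, instead of conditional independence.

**Lemma 1.** *Let $Q$ be a law of $(X,Y)$, and let $S=\beta^\tau X$. Assume that, under $Q$:*

(a) *$X$ is centered and square integrable, its law dominates Lebesgue measure, and $S$ has a density;*

(b) *$1/4\le Q(Y=1\mid X)\le3/4$ and $E(XY)\ne0$;*

(c) *$E(X\mid S,Y)=vS$ for a fixed vector $v$.*

*Then, for each $n'$, the law $Q^{\otimes n'}$ is a total variation limit of finite mixtures of laws $P^{\otimes n'}$ with the following properties. Each $P$ satisfies $E_PX=0$ and* (C1), *with $\mathcal S=\mathrm{span}(\beta)$. The law of $X$ under $P$ has a density between $1/3$ and $3$ with respect to its law under $Q$. Moreover, $P(Y=\pm1)\ge1/5$ and $\|E_P(XY)\|\ge\|E_Q(XY)\|/2$.*

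**Example 1 (the primary sample).** For $R\ge2$, set

$$\eta=R^{-q},\qquad\epsilon=R^{-\alpha},\qquad\theta=\arcsin(\eta R/2),\qquad a=\frac{1-R^2\sin^2\theta}{\cos^2\theta}\in[3/4,1].$$

Let $J\sim\mathrm{Bernoulli}(\eta)$. Given $J$, let $X\sim N(0,\Sigma_J)$, where $\Sigma_0=I$ and $\Sigma_1=\mathrm{diag}(a,R^2,\dots,R^2)$. For a unit vector $\omega\in\mathbb R^{p-1}$, put

$$\beta_\omega=(\cos\theta,\ \omega^\tau\sin\theta)^\tau,\qquad u_\omega=(-\sin\theta,\ \omega^\tau\cos\theta)^\tau .$$

By the choice of $a$, the index $S=\beta_\omega^\tau X$ is standard normal in both components. Consequently, this single law of $X$ satisfies the linearity condition for every $\beta_\omega$.

Write $u_\omega^\tau X=\gamma JS+Z$, with $\gamma=u_\omega^\tau\Sigma_1\beta_\omega$. Given $J$, the variable $Z$ is centered normal and independent of $S$. Its variance is $1$ if $J=0$ and $aR^2$ if $J=1$.

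In the main component let $E(Y\mid X,J=0)=\frac14\sin X_1$, which does not involve $\omega$. There $X_1=S\cos\theta-Z\sin\theta$, so

$$b_1(S)\overset{\rm def}=E(Y\mid S,J=0)=\tfrac14e^{-(\sin^2\theta)/2}\sin(S\cos\theta),$$

$$b_2(S)\overset{\rm def}=E(YZ\mid S,J=0)=-\tfrac14\sin\theta\,e^{-(\sin^2\theta)/2}\cos(S\cos\theta).$$

In the rare component let

$$E(Y\mid X,J=1)=b_1(S)-\frac{(1-\eta)\,b_2(S)}{\eta\,E(|Z|\mid J=1)}\,\mathrm{sign}(Z). \tag{3.1}$$

Since $E(|Z|\mid J=1)\ge R/2$, each term has modulus at most $1/4$. This defines a law $Q_\omega$ in which only the rare component carries information about $\omega$.

The error is chosen to conceal that component. Let $P(M=0)=1-\epsilon$ and $P(M=k)=\epsilon2^{-k}$ for $k\ge1$. Given $M$, let $\delta$ have independent centered normal coordinates. The first has variance $1$, and the others have variance $1+M(R^2-1)$.

**Example 2 (the auxiliary sample).** Let $\widetilde\omega=(0,\omega^\tau)^\tau$, let $e_1$ be the first coordinate vector, and for $0\le\theta\le1/4$ put

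$$\Sigma_\omega=I+\theta(e_1\widetilde\omega^\tau+\widetilde\omega e_1^\tau).$$

Take $(X,Y_0)$ centered normal with $\mathrm{cov}(X)=\Sigma_\omega$, $\mathrm{cov}(X,Y_0)=e_1$, and $\mathrm{var}(Y_0)=2$. Let $Y=\mathrm{sign}(Y_0)$ and $\delta\sim N(0,2I-\Sigma_\omega)$. The CS is spanned by $e_1-\theta\widetilde\omega$, whereas the law of $(W,Y)$ depends on neither $\theta$ nor $\omega$.

**Example 3 (replicates without a mean).** We first describe a general exchange construction in $\mathbb R^2$. Let $\beta_0=(1,0)^\tau$ and $\beta_1=(1,\theta)^\tau$. Let $\zeta_0,\zeta_1$ be centered random vectors whose second coordinates satisfy

$$E(\zeta_{j2}\mid\beta_j^\tau\zeta_j)=0,\qquad j=0,1. \tag{3.2}$$

Let $T\sim N(0,1)$ and $E(Y\mid T)=\mathrm{sign}(T)/2$. Take $(T,Y)$, $\zeta_0$, $\zeta_1$, and a further vector $\delta^\circ$ to be independent. Under hypothesis $j$, set

$$X=Te_1+\zeta_j,\qquad\delta=\zeta_{1-j}+\delta^\circ. \tag{3.3}$$

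The law of $(W,Y)$ is the same under both hypotheses. Conditions (b) and (c) of Lemma 1 hold with $\beta=\beta_j$ and $v=e_1$, because $X-e_1S$ is a fixed vector times $\zeta_{j2}$.

Now take $R\ge4$, $\eta=R^{-q}$, and $\epsilon=R^{-\alpha}/2$. Define $\theta$ and $\sigma=(1+\theta^2)^{1/2}$ by

$$(1-\eta)\,\theta/\sigma=\eta R\sqrt{\pi/2}, \tag{3.4}$$

so that $\eta R\le\theta\le2\eta R$. Let $\zeta_0\sim N(0,I)$. With probability $1-\eta$, let $\zeta_1$ also be $N(0,I)$. With probability $\eta$, let

$$\zeta_1=\big(Z+\theta R\,\mathrm{sign}(Z),\ -R\,\mathrm{sign}(Z)\big)^\tau .$$

Here $Z$ has density $|z|\phi_\sigma(z)/(\sigma\sqrt{2/\pi})$, and $\phi_\sigma$ is the $N(0,\sigma^2)$ density.

Finally, let $\delta^\circ$ be a vector of independent standard Laplace variables plus an independent vector $(0,RM)^\tau$. The integer $M$ has $P(M=0)=1-\epsilon$ and $P(M=k)=\epsilon3^{-|k|}$ for $k\ne0$.

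## 4. Some Extensions

The predictor in Example 1 is a mixture of just two normal laws. With a single normal law, the slow rates cannot occur.

**Theorem 3.** *Add to* (C1)–(C4) *the assumption that $X$ is normal, and let $A\ge A_0$ and $p>K$. For every $\alpha\in(0,2]$ and either kind of auxiliary data, the minimax risk has order $\min\{1,(p/n)^{1/2}+(p/m)^{1/2}\}$.*

Condition (C2) bounds all projections of $X$, whereas Zhang, Zhu, and Zhu (2014) bound only coordinates. When $p$ diverges, this difference changes the optimal rate.

**Theorem 4.** *Let $A\ge A_0$ and $p>K$. Replace* (C2) *and* (C3) *by the following: all coordinates of $X$ and $\delta$ are centered with fourth moments at most $A$, and the eigenvalues of $\Sigma$ and $\mathrm{cov}(W)$ lie in $[1/A,A]$. With either kind of auxiliary data and any $n$, the minimax risk is at least $c\min(1,p/\sqrt m)$. With $L$ known and no auxiliary data, it is at least $c\min(1,p/\sqrt n)$.*

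These assumptions imply conditions (A1)–(A3) of their Theorem 1. Under those conditions, then, no estimator of the CS can uniformly improve on the order of their bounds by more than the logarithmic factor.

## 5. Concluding Remarks

Some questions remain open. For replicates with $\alpha<1$ and diverging $p$, our bounds agree in the exponent of $m$ but not in the dependence on $p$. The links produced by Lemma 1 oscillate rapidly. The model permits this, but a bound on the smoothness of the link might allow faster rates. Our estimator uses $(q,\alpha,K,A)$, and we have not studied adaptation to them.

Zhang, Zhu, and Zhu (2014) also allow $W=\Gamma X+\delta$ with $\Gamma$ unknown. Our lower bounds apply to that larger model, but our upper bounds are proved only for (1.1).

## Appendix

**Proof of Proposition 1.** Choose $r\le1$ so that $E|e^{it^\tau X}-1|$ and $E|e^{it^\tau\delta}-1|$ are at most $1/100$ whenever $\|t\|\le3r$. This is possible by (C2) and (C3).

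For $|g|\le1$, consider $t\mapsto E\{g(Y)e^{it^\tau X}\}$. By Hölder's inequality and (C2), its derivatives up to order $d+1\ge2$ are bounded by $C$ as multilinear forms. Since $|e^{ix}-1|\le2|x|^{q-d-1}$, the last derivative is Hölder continuous with exponent $q-d-1$ and constant $C$. By the product and chain rules, $H_y$ and $\kappa$ have the same properties on $\|t\|\le3r$, uniformly in $y$ and $p$.

We have $G(0)=0$ and $\nabla^2\kappa(0)=\Sigma$, and the eigenvalues of $\Sigma$ lie in $[1/A,A]$. After reducing $r$, it follows that on $\mathcal B$

$$(2A)^{-1}I\preceq\nabla^2\kappa\preceq2AI,\qquad\|G(s)-\Sigma s\|\le C\|s\|^{\min(2,q-1)}. \tag{A.1}$$

By (C1), $E(X\mid B^\tau X,Y)\in\mathcal V$. Hence $\Lambda(y)\in\mathcal V$, and (C4) shows that $V$ has range $\mathcal V$. For $s\in\mathcal S$,

$$\nabla\varphi(s)=iE\{E(X\mid B^\tau X)e^{is^\tau X}\},$$

so $G(s)=-\mathrm{Re}\{\nabla\varphi(s)/\varphi(s)\}\in\mathcal V$.

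Let $s$ minimize $\kappa(s)-v^\tau s$ over $\mathcal S\cap\mathcal B$. Then $\{G(s)-v\}^\tau s\le0$, and (A.1) gives $\|s\|\le2A\|v\|<r$. Thus $G(s)-v$ is orthogonal to $\mathcal S$. It also belongs to $\Sigma\mathcal S$, so it is zero. Uniqueness in $\mathcal B$ follows from strict convexity. ∎

**Proof of Theorem 1.** The loss is at most $\sqrt{2K}$, so we may assume that $p/n$ and $p/m$ are small.

*Step 1. Two elementary bounds.* The functions $\sqrt p\,z_1,\dots,\sqrt p\,z_p$ are orthonormal on the sphere. Bessel's inequality gives

$$\|\mathcal D_hf\|^2\le Cp\sum_{j=0}^dE_z\{f(2^jhz)/(2^jh)\}^2. \tag{A.2}$$

For smooth $f$, the divergence theorem gives

$$\mathcal D_hf=\sum_{j=0}^dc_jE_b\nabla f(2^jhb), \tag{A.3}$$

with $b$ uniform on the unit ball. Expand $\nabla f$ about zero to order $d$. The terms of orders $1,\dots,d$ cancel by the choice of the $c_j$. Hence, for $f=H_y$ or $f=f_s$ with $s\in\mathcal B$, and $2^dh\le r$,

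$$\|\mathcal D_hf-\nabla f(0)\|\le Ch^{q-1}. \tag{A.4}$$

Next, the averages of $n'$ independent copies of a complex pair $(Z_1,Z_2)$ satisfy

$$E|\bar Z_1\bar Z_2-EZ_1EZ_2|^2\le24\,(E|Z_1|^2E|Z_2|^2+E|Z_1Z_2|^2)/n'. \tag{A.5}$$

To see this, write the difference as the average of $Z_{1i}Z_{2j}-EZ_1EZ_2$ over $(i,j)$, and expand the square. Terms with four distinct indices have mean zero. There are at most $6n'^3$ other terms, each bounded in expectation by four times the bracket in (A.5).

*Step 2. The primary sample.* For $\|t\|\le r$, put $g=\mathbf 1\{Y\le y\}$ and $\xi=e^{it^\tau W}-1$. Then $H_y(t)=\mathrm{Im}(N_0/D_0)$, where

$$N_0=E(g\xi)-Eg\,E\xi,\qquad D_0=1+E\xi .$$

The same identity holds for sample means. Since $|D_0|\ge3/4$,

$$|\widehat H_y(t)-H_y(t)|\le C(|\widehat N_0-N_0|+|N_0||\widehat D_0-D_0|).$$

This also holds when $\widehat H_y(t)$ is set to zero, for then $|\widehat D_0-D_0|\ge1/4$. By (A.5), the mean square of the right side is at most $CE|\xi|^2/n\le C\|t\|^\alpha/n$.

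Write $\epsilon_n=(p/n)^{\nu(\alpha)}$. From (A.2) and (A.4),

$$\sup_yE\|\widehat\Lambda(y)-\Lambda(y)\|^2\le C(h^{2q-2}+ph^{\alpha-2}/n)\le C\epsilon_n^2 .$$

The two halves of the sample are independent, and $\|\Lambda(y)\|\le C$. Therefore $E\|\widehat V-V\|\le C(\epsilon_n+\epsilon_n^2+n^{-1/2})\le C\epsilon_n$.

Let $\widehat P$ be the projection onto $\mathrm{span}(\widehat v_1,\dots,\widehat v_K)$. The Davis–Kahan theorem (Yu, Wang, and Samworth (2015, Theorem 2)) bounds $\|\widehat P-P_{\mathcal V}\|$ by $2^{3/2}\|\widehat V-V\|$ divided by the gap between the $K$th and $(K+1)$th eigenvalues of $V$. Thus

$$E\|\widehat P-P_{\mathcal V}\|\le C\epsilon_n. \tag{A.6}$$

*Step 3. One auxiliary batch.* Put $w=e^{is^\tau W_1}$ and $\xi_j=e^{it_j^\tau W_j}-1$. Expanding the products gives

$$N=E(w\xi_1\xi_2)\,Ew-E(w\xi_1)\,E(w\xi_2),$$

and likewise for $\widehat N$. By the choice of $r$, $|D|\ge3/4$ and $|N|\le1/8$. Hence

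$$|\widehat\Delta-\Delta|\le C(|\widehat N-N|+|N||\widehat D-D|).$$

This again covers the case where $\widehat\Delta$ is set to zero, since then $|\widehat D-D|\ge1/4$ or $|\widehat N-N|\ge1/8$. By (A.5),

$$E|\widehat\Delta-\Delta|^2\le C(E|\xi_1|^2E|\xi_2|^2+E|\xi_1\xi_2|^2)/m'. \tag{A.7}$$

Take $t_1=t_2=t$. Then $|\xi_j|\le x+x_j$, where $x=|e^{it^\tau X}-1|$ and $x_j=|e^{it^\tau\delta_j}-1|$ are independent. So the bracket in (A.7) is at most $C\{(Ex^4)^{1/2}+Ex_1^2\}^2$. Here

$$Ex^4\le C\|t\|^{\min(q,4)},\qquad x_1^2\le4\min\{1,(t^\tau\delta_1)^2\}.$$

Divide (2.2) by $\|t\|$, iterate, and apply Minkowski's inequality. For every unit vector $z$ and every $l\ge0$, the root mean squared error of $\widehat f_s(r_lz)/r_l$ is at most

$$\frac C{\sqrt{m'}}\Big[1+\sum_{j=1}^lr_j^{\min(q,4)/2-1}+E\sum_{j=1}^l\frac{\min\{1,r_j^2(z^\tau\delta)^2\}}{r_j}\Big].$$

The first sum is bounded because $q>2$. Split the second according to whether $r_j|z^\tau\delta|\le1$. This gives two geometric series with total at most $4\min(|z^\tau\delta|,1/r_l)$. By (C3), the expectation of this quantity is at most $Cr_l^{\min(\alpha,1)-1}$. For validation data the second sum is absent.

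In both cases the bracket is at most $Cr_l^{\alpha'/2-1}$. For $m'\ge C_0p$, (A.2) and (A.4) now give

$$\sup_{s\in\mathcal B}E\|\widehat G(s)-G(s)\|^2\le C(h^{2q-2}+ph^{\alpha'-2}/m')\le C(p/m')^{2\nu(\alpha')}. \tag{A.8}$$

*Step 4. The iteration.* Condition on the primary sample, and take $\rho\le r/(4A)$. Let $v_k=P_{\mathcal V}\widehat v_k$, and let $s_k\in\mathcal S$ solve $G(s_k)=\rho v_k$.

By (A.1), the map $s\mapsto s-G(s)/(2A)$ is $\chi$-Lipschitz on $\mathcal B$. Each iterate in (2.3) is independent of the next batch, so (A.8) applies to it. Hence

$$E\|\widehat s_k-s_k\|\le r\chi^{j_0+1}+C\sum_{j=0}^{j_0}\chi^j\big\{(p/m_j)^{\nu(\alpha')}+\|\widehat v_k-v_k\|\big\}.$$

We have $\chi^{j_0+1}\le Cp/m$, $m_j\ge c\chi^jm$, and $\nu(\alpha')\le1/2$. The right side is therefore at most $C\{(p/m)^{\nu(\alpha')}+\|\widehat P-P_{\mathcal V}\|\}$.

Suppose that $\|\widehat P-P_{\mathcal V}\|\le1/2$. Then $\Sigma^{-1}(v_1,\dots,v_K)$ has least singular value at least $1/(2A)$. By (A.1),

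$$\|s_k/\rho-\Sigma^{-1}v_k\|\le C\rho^{\min(1,q-2)}.$$

For a small constant $\rho$, the matrix $(s_1,\dots,s_K)$ thus has least singular value at least $\rho/(4A)$, and its columns span $\mathcal S$. It follows that

$$\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|\le C\max_k\|\widehat s_k-s_k\| .$$

By (A.6), the excluded event has probability at most $C\epsilon_n$. Taking expectations completes the proof. ∎

**Proof of Lemma 1.** Divide the line into $k=2^l$ intervals, each containing $S$ with probability $1/k$. Let $g(s)=Q(Y=1\mid S=s)$, and let $g_k$ be its conditional average on these intervals. By martingale convergence, $E|g_k(S)-g(S)|\to0$.

Label the intervals independently, with $1$ having probability $g_k$ and $-1$ otherwise. Let $\ell$ be the resulting step function. Define $P_\ell$ by drawing $S$ as under $Q$, setting $Y=\ell(S)$, and drawing $X$ from $Q(\cdot\mid S,Y)$.

Relative to $Q$, the density of $X$ under $P_\ell$ is

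$$\frac{Q(Y=y\mid X=x)}{Q(Y=y\mid S=\beta^\tau x)}\quad\text{at }y=\ell(\beta^\tau x),$$

which lies in $[1/3,3]$. By (c), $E(X\mid S)=vS$ under $P_\ell$. This gives $EX=0$ and $v=\Sigma\beta/(\beta^\tau\Sigma\beta)$, so the linearity condition holds.

Under $P_\ell$ we have $EY=E\ell(S)$ and $E(XY)=vE\{S\ell(S)\}$. Over the random labels, $E\ell(S)$ and $E\{S\ell(S)\}$ have variances at most $1/k$ and $ES^2/k$. Their means tend to $E_QY$ and $E_Q(SY)$. The last two assertions of the lemma therefore hold with probability tending to one, and we condition the labels on this event.

Before conditioning, $n'$ values of $S$ fall in distinct intervals with probability at least $1-n'^2/k$. Their labels are then independent. So the total variation distance between the mixture and $Q^{\otimes n'}$ is at most $n'^2/k+n'E|g_k(S)-g(S)|$. This tends to zero, and conditioning changes it by $o(1)$.

It remains to identify the CS. Clearly $Y\perp\!\!\!\perp X\mid S$ under $P_\ell$. Suppose also that $Y\perp\!\!\!\perp X\mid B^\tau X$. Then $\ell(\beta^\tau x)=E(Y\mid X=x)$ equals a function of $B^\tau x$ for Lebesgue almost all $x$. If $\beta\notin\mathrm{span}(B)$, there is a vector $w$ with $B^\tau w=0$ and $\beta^\tau w=1$. Translation along $w$ shows that $\ell$ is almost everywhere constant, which contradicts $P_\ell(Y=\pm1)\ge1/5$. Hence $\mathcal S=\mathrm{span}(\beta)$. ∎

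**Proof of Theorem 2.**

*Step 1. Reductions.* Suppose that the data laws indexed by a finite set $\Omega$, with $|\Omega|\ge2$, each have Kullback–Leibler (KL) divergence at most $(\log|\Omega|)/20$ from a common law. Then every rule for identifying the index has average error probability at least $1/4$. This follows from Fano's inequality if $|\Omega|\ge4$, and from Pinsker's inequality otherwise (see Tsybakov (2009, Chapter 2)).

If the corresponding projections are at mutual distance at least $2t$, the minimax risk is therefore at least $t/4$. The same conclusion holds for laws $Q$ as in Lemma 1, with target $\mathrm{span}(\beta)$. Indeed, we may take $n'=n+m$, and generating the observed data from the pairs $(X,Y)$ cannot increase total variation distance.

For binary $Y$, we have $V=P(Y=-1)E(XY)E(XY)^\tau/4$. Thus it suffices to check (C2), (C3), and $\|E(XY)\|\ge c$ under $Q$.

It also suffices to treat $K=1$. Given an example in dimension $p-K+1$, append independent error-free standard normal predictors $X'_1,\dots,X'_{K-1}$, and use the response

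$$\mathbf 1\{Y=1\}+\sum_j2^j\mathbf 1\{X_j'>0\}.$$

The last argument in the proof of Lemma 1, applied to each binary digit, shows that the CS gains exactly the new axes. Linearity, the distances between subspaces, and the divergences are preserved.

Each response value has probability at least $2^{1-K}/5$. The vector $E(XY)$ and the new coordinate vectors are mutually orthogonal, and are linear combinations of the $\Lambda(y)$ with bounded coefficients. This gives (C4).

In Steps 2 and 3, $\Omega$ is a maximal $1/2$-separated subset of the unit sphere of $\mathbb R^{p-1}$. It satisfies $|\Omega|\ge2$ and $\log|\Omega|\ge cp$.

*Step 2. Part (i).* In Example 1, $S$ is independent of $J$. With $v=\beta_\omega+\eta\gamma u_\omega$,

$$X-vS=\{\gamma(J-\eta)S+Z\}u_\omega+X_\perp ,$$

where $X_\perp$ is the component of $X$ orthogonal to $\beta_\omega$ and $u_\omega$. Given $J$, it is centered and independent of $(S,Z,Y)$. Hence $E(X-vS\mid S)=0$.

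We have $E(Y\mid S,J)=b_1(S)$ for both values of $J$, so $E\{Y(J-\eta)\mid S\}=0$. Equation (3.1) gives $E(YZ\mid S)=0$. Thus $E\{Y(X-vS)\mid S\}=0$ as well. Since $Y$ is binary, these two identities prove (c) of Lemma 1. Conditions (a) and (b) hold by construction, with $E(SY)=e^{-1/2}\cos\theta/4$.

For unit $u$,

$$\mathrm{var}(u^\tau X)\ge3/4,\qquad E|u^\tau X|^q\le C_q(1+\eta R^q),\qquad E|u^\tau\delta|^\alpha\le1+R^\alpha EM=3 ,$$

where $C_q$ is the $q$th absolute moment of a standard normal variable. So (C2) and (C3) hold.

Let $Q_*$ be the same construction, except that $Y$ is a fair sign when $J=1$. The laws of $X$ and $\delta$, and hence that of the auxiliary data, are identical under $Q_*$ and all $Q_\omega$.

Let $F_k$ be the density of $W$ given $J=0$ and $M=k$. Its coordinates have variances $2$ and $2+k(R^2-1)$. Given $J=1$ and $M=k$, the variances are $1+a$ and $2+(k+1)(R^2-1)$. The latter density is thus at most $\sqrt2F_{k+1}$. Since $P(M=k)\le(2/\epsilon)P(M=k+1)$, the densities $F^{(j)}$ of $W$ given $J=j$ satisfy

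$$F^{(1)}\le3F^{(0)}/\epsilon .$$

The densities $g_\omega$ and $g_*$ of $(W,Y)$ satisfy $g_*\ge F^{(0)}/4$ and $|g_\omega-g_*|\le\eta F^{(1)}$. Therefore

$$\mathrm{KL}(g_\omega,g_*)\le\sum_{y=\pm1}\int\frac{(g_\omega-g_*)^2}{g_*}\le\frac{24\eta^2}\epsilon=24R^{\alpha-2q}.$$

Take $R=\max\{2,(C_1n/p)^{1/(2q-\alpha)}\}$, with $C_1$ large enough for Step 1 to apply. The projections are separated by at least $(\sin\theta)/2=R^{1-q}/4$. This proves (i).

*Step 3. Part (ii).* Example 2 satisfies (C1)–(C4) directly, with $E(XY)=e_1/\sqrt\pi$. An auxiliary observation is a function of $X$ and at most two errors. Its divergence from the law at $\theta=0$ is thus at most $-\frac32\log(1-\theta^2)\le2\theta^2$. The primary sample contributes nothing. The projections are separated by $c\theta$, so the choice $\theta=c\min\{1,(p/m)^{1/2}\}$ proves (ii).

*Step 4. Part (iii).* In Example 3, the density of $\beta_1^\tau\zeta_1$ at $z$, multiplied by $E(\zeta_{12}\mid\beta_1^\tau\zeta_1=z)$, equals

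$$z\phi_\sigma(z)\big\{(1-\eta)\theta/\sigma^2-\eta R\sqrt{\pi/2}/\sigma\big\}.$$

This vanishes by (3.4), which proves (3.2). Conditions (C2) and (C3) follow from $\eta R^q=1$, $\epsilon R^\alpha=1/2$, and $\theta R\le2$. Condition (a) is immediate, and $E(XY)=e_1/\sqrt{2\pi}$. For $p>2$, append independent error-free standard normal coordinates unrelated to $Y$.

The density $f$ of $\delta^\circ$ satisfies, for $x\in\mathbb R^2$ and $l\in\{-1,0,1\}$,

$$f(w-x)\ge e^{-\|x\|_1}f(w),\qquad f(w-x-lRe_2)\le(3/\epsilon)e^{\|x\|_1}f(w). \tag{A.9}$$

Removing the independent summand $Te_1$ from both replicates can only increase divergences. The remaining pair has the form $\delta_i^\circ+x_i+l_iRe_2$, $i=1,2$, with $|l_i|\le1$ and shifts independent of the $\delta_i^\circ$. Whichever mixture components of the $\zeta$'s are selected, $E\exp(\|x_1\|_1+\|x_2\|_1)\le C$.

Let $g_*$ be the density of this pair when no rare component is selected. It is the same under both hypotheses, and $g_*\ge c\,f\otimes f$ by (A.9). Under hypothesis $j$, the density is

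$$g_j=(1-\eta_j)g_*+\eta_j\widetilde g_j,\qquad \eta_j\le2\eta,$$

and (A.9) gives $\widetilde g_j\le C\epsilon^{-2}f\otimes f$. Hence

$$\mathrm{KL}(g_j,g_*)\le\eta_j^2\int\widetilde g_j^2/g_*\le C\eta^2/\epsilon^2\le CR^{2\alpha-2q}.$$

The primary sample again contributes nothing. Take $R=C_1m^{1/(2q-2\alpha)}$ with $C_1$ large. The two projections are separated by $c\theta\ge cR^{1-q}$, which proves (iii). ∎

**Proof of Theorem 3.** Use the estimator of Section 2.2 with constant bandwidths.

For normal $X$, the residual $X-E(X\mid B^\tau X)$ is independent of $(B^\tau X,Y)$, so it cancels from $H_y$. Thus $H_y(t)$ depends only on $B^\tau\Sigma t$, and $\nabla H_y(t)\in\mathcal V$ for all small $t$. By (A.3), $\Lambda_h(y)=\mathcal D_hH_y$ lies in $\mathcal V$.

By (A.4), for a small constant $h$, the matrix $E\{\Lambda_h(Y)\Lambda_h^\tau(Y)\}$ has range $\mathcal V$ and $K$th eigenvalue at least $1/(2A)$. Step 2 of the proof of Theorem 1, with $\Lambda_h$ in place of $\Lambda$, gives (A.6) with $\epsilon_n=(p/n)^{1/2}$.

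Also, $f_s(t)=s^\tau\Sigma t$ is linear, so $\mathcal D_hf_s=G(s)$ exactly. With $h=2^{-d}r$, the bound (A.8) becomes $Cp/m'$. Step 4 of that proof is unchanged, and the upper bound follows.

For the lower bound, Example 2 has normal predictors and gives the term in $m$. For the term in $n$, take $X\sim N(0,I)$, $\delta=0$, and

$$Y=\mathrm{sign}\{(e_1+\theta\widetilde\omega)^\tau X+\varepsilon\},$$

with $\varepsilon$ independent and standard normal. A primary observation has divergence at most $\theta^2/2$ from the law at $\theta=0$, and the auxiliary data are uninformative. Take $\theta=c\min\{1,(p/n)^{1/2}\}$. ∎

**Proof of Theorem 4.** Let $J\sim\mathrm{Bernoulli}(p^{-2})$ and let $Z_1,Z_2$ be standard normal, all independent. In (3.3), take $\delta^\circ=0$, $\theta\le1$, and independent vectors with laws

$$\zeta_0\sim pJ(Z_1,Z_2)^\tau,\qquad\zeta_1\sim pJ(Z_1-\theta Z_2,Z_2)^\tau .$$

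Then (3.2) holds, and both covariance matrices have eigenvalues in $[1/3,3]$. The divergence between the two laws, in either direction, is $\theta^2/(2p^2)$.

Split the $p$ coordinates into two nearly equal groups. The normalized indicators of these groups are orthonormal and have entries at most $(3/p)^{1/2}$. Use them to embed $\mathbb R^2$ in $\mathbb R^p$. Add to $X$ an independent standard normal vector on the orthogonal complement.

Every coordinate of $X$ and $\delta$ now has fourth moment at most $C(1+p^{-2}\cdot p^4\cdot p^{-2})\le C$. The eigenvalue conditions hold, and Lemma 1 applies and preserves all these bounds up to constants.

The primary data have the same law under both hypotheses. The auxiliary data have divergence at most $3m\theta^2/(2p^2)$. Taking $\theta=c\min(1,p/\sqrt m)$ in Step 1 of the proof of Theorem 2 gives the first assertion.

For the second, keep $(X,Y)$ and set $\delta=0$, so that $L=I$. The primary sample then has divergence at most $n\theta^2/(2p^2)$, and we take $\theta=c\min(1,p/\sqrt n)$. ∎
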